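# THE REGRET OF EFFICIENT DECENTRALIZED POLICIES IN DISCRETE CONCAVE TEAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study teams of two decision makers who choose scalar actions from finite sets. For each pair of observations, the reward is nonnegative and agrees with a jointly concave function of the two actions. Suppose that some decentralized policy earns a fraction $1-\epsilon$ of the centralized reward. We give a randomized polynomial-time algorithm whose policy earns an expected fraction $1-O(\sqrt{\epsilon\log(1/\epsilon)})$, whatever the numbers of actions and observations. With at most $N$ equally spaced actions, the loss is $O(\sqrt{\epsilon\log\min\{N,1/\epsilon\}})$. Under the Unique Games Conjecture, this order is optimal for all $N\ge5$ and $\epsilon\le2^{-16}$. For equally spaced actions, we also obtain a polylogarithmic approximation ratio for minimizing nonnegative convex costs.

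**Key words.** team theory, discrete convexity, approximation algorithms, semidefinite programming

**AMS subject classifications.** 93A14, 68Q17, 68W25, 90C22

## 1. Introduction.

A team decision problem comes with a benchmark that is trivial to compute: the reward the team could earn if its members shared their observations. We call the amount by which a decentralized policy falls short of this benchmark its *regret*. A designer will be most willing to do without communication when the optimal regret is small. We ask whether concavity of the reward makes it possible to find a policy with small regret in that situation.

For continuous actions, Radner [16] showed that smooth concave rewards lead to simple optimality conditions. For finite action sets and general rewards, Papadimitriou and Tsitsiklis [15] showed that even recognizing zero regret is NP-complete. De Waal and van Schuppen [8] brought a discrete form of concavity into team theory. Cogill and Lall [6] then studied the two-person problem TDP-M, in which rewards agree with concave functions on an integer grid. They proved that it is NP-hard and obtained the approximation ratio $1/2-1/(2N)$ for $N$ actions. Such a ratio allows half of the reward to be lost even when the optimal regret is zero.

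The closest work on our question concerns nearly satisfiable constraint problems, a subject begun by Zwick [18]. If all but a fraction $\epsilon$ of the clauses of a 2-SAT formula can be satisfied, the algorithm of Charikar, Makarychev, and Makarychev [5] satisfies all but $O(\sqrt\epsilon)$. This is optimal under the Unique Games Conjecture [12, 13], and it settles our question for two actions.

For larger domains, Barto and Kozik [2] determined which fixed constraint languages admit a loss tending to zero with $\epsilon$. Dalmau et al. [7] obtained loss $O(\epsilon^{1/(6N+7)})$ for binary relations on $N$ values that are preserved by a near-unanimity operation. These include the grid points of planar convex sets, which are preserved by the median. Brakensiek et al. [3] obtained $O(\sqrt\epsilon\log(1/\epsilon))$ for their separable templates. All these results fix the domain, and their bounds depend on it. Encoding TDP-M directly in 2-SAT and applying [5] likewise gives only $N^{O(1)}\sqrt\epsilon$. For unique games, the optimal loss is of order $\sqrt{\epsilon\log N}$ under the conjecture [4, 13], so no bound is uniform in $N$.

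Concave teams do admit a uniform bound. Our results are as follows.

- For two-person concave teams with optimal relative regret at most $\epsilon$, we compute a policy with expected relative regret $O(\sqrt{\epsilon\log(1/\epsilon)})$. The action sets may be any finite sets of rational numbers, and the constant is absolute. If one decision maker has at most $N$ equally spaced actions, the bound becomes $O(\sqrt{\epsilon\log\min\{N,1/\epsilon\}})$.
- Under the Unique Games Conjecture, the latter bound is optimal up to an absolute constant for TDP-M with at most $N$ actions, for all $N\ge5$ and $\epsilon\le2^{-16}$. In particular, the logarithm cannot be removed.
- The minimization version of TDP-M, with nonnegative convex costs, can be approximated within $O(\log N\sqrt{\log\nu})$, where $\nu$ is the number of observation–action pairs. Unless P = NP, no finite ratio is possible with three decision makers, or with costs that are only convex in each action separately.

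A proof of the Unique Games Conjecture is given in the recent preprint [14]. With that theorem, our lower bound is an unconditional NP-hardness result. We keep the hypothesis in the statements to show where it is used.

Section 2 formulates the problem and explains why its assumptions matter. Section 3 approximates convex functions by sums of indicators of quadrants and treats cost minimization. Section 4 proves the regret bound, and section 5 proves that it is tight.

## 2. Problem formulation and complexity.

Decision maker $i\in\{1,2\}$ sees an observation in a finite set $Y_i$ and selects an action in a finite set $U_i\subset\mathbb Q$. We assume $|U_i|\ge2$, since the problem is otherwise trivial. A function on $U_1\times U_2$ is called *concave* (or *convex*) if it agrees with a concave (or convex) function on the rectangle spanned by $U_1\times U_2$.

**Concave Team Problem.** *Given rewards $c:Y_1\times Y_2\times U_1\times U_2\to\mathbb Q_+$ such that $c(y,\cdot)$ is concave for every $y=(y_1,y_2)$, find rules $\gamma_i:Y_i\to U_i$ maximizing*
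$$J(\gamma)=\sum_y c(y,\gamma_1(y_1),\gamma_2(y_2)).$$

The case $U_i=\{1,\dots,|U_i|\}$ is TDP-M. These rewards are called multimodular in [6, Definition 4.1]. We avoid that word because Hajek's original notion [10] is more restrictive.

Let $J^*$ be the optimal reward, and put
$$w_y=\max_u c(y,u),\qquad J_c=\sum_y w_y,\qquad r_y(u)=w_y-c(y,u).$$
Thus $J_c$ is the centralized reward. Each $r_y$ is convex with values in $[0,w_y]$, and the regret of $\gamma$ is
$$J_c-J(\gamma)=\sum_y r_y(\gamma_1(y_1),\gamma_2(y_2)).$$
The *relative regret* is the regret divided by $J_c$.

The proof of the approximation ratio in [6] uses concavity in only one action at a time. For regret, both joint concavity and the restriction to two decision makers matter.

**Theorem 2.1.** *Deciding whether $J^*=J_c$ is NP-complete for*

(i) *three decision makers with two actions each and jointly concave rewards;*

(ii) *two decision makers with three actions each and rewards concave in each action separately.*

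*Proof.* Membership in NP is clear. For (i), every function on $\{0,1\}^3$ agrees with its concave envelope. Given a 3-uniform hypergraph, let each decision maker observe a vertex. At $(v,v,v)$, pay 1 if all actions agree. At an edge, pay 1 if they do not all agree. All other rewards are zero. Then $J^*=J_c$ exactly when the hypergraph is 2-colorable, which is NP-complete to decide [9].

For (ii), use actions $\{1,2,3\}$ and let $\phi=(2,1,2)$. For every permutation $\pi$, the cost
$$\phi(u_1)\phi(u_2)\mathbf 1[u_2\ne\pi(u_1)]$$
is convex along each row and column. So is the cost $\mathbf 1[u_1=u_2=1]$. By subtracting these costs from 4, we can require a policy of zero regret to satisfy $u_2=\pi(u_1)$, or to avoid $(1,1)$.

Given a graph with vertex set $V$, let $Y_2=V\times\{1,2,3\}$ and $Y_1=V\cup Y_2$. Choose permutations $\pi_j$ with $\pi_j(j)=1$. Require $u_2=\pi_j(u_1)$ at $(v,(v,j))$, and $u_2=u_1$ at $((v,j),(v,j))$. For each edge $vv'$, forbid $(1,1)$ at $((v,j),(v',j))$. All other rewards are zero. The requirements can be met exactly when the graph is 3-colorable. ∎

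In sections 3 and 4, we rescale each action set to have the form $U=\{0=a_1<\dots<a_n=1\}$. Write
$$d_k=a_{k+1}-a_k,\qquad s_k=(a_k+a_{k+1})/2\qquad(k<n).$$
Let $\Lambda(U)$ be the larger of the values of
$$1+\max_{i<n}\sum_{k=i}^{n-1}\frac{d_k}{a_{k+1}-a_i}$$
for $U$ and for its mirror image $1-U$. Always $2\le\Lambda(U)\le|U|$. For equally spaced actions the sum is harmonic, so
$$\Lambda(U)\le2+\ln|U|.\tag{2.1}$$
We write $t_+=\max\{t,0\}$.

## 3. An approximation algorithm for convex costs.

We first reduce to monotone functions. Let $f\ge0$ be convex on $U_1\times U_2$. Its lower convex envelope on $[0,1]^2$ agrees with $f$ on the grid. The envelope is a maximum of affine functions, which can be listed in polynomial time by computing a convex hull in $\mathbb R^3$.

Sort these affine functions into four groups according to the signs of their two slopes, counting zero as positive. Let $h^j$ be the maximum of zero and the functions in group $j$. Then
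$$f=\max\{h^1,h^2,h^3,h^4\}\quad\text{on }U_1\times U_2.\tag{3.1}$$
Each $h^j$ is convex on $[0,1]^2$ with values in $[0,\max f]$. After reflecting coordinates as needed, it is nonincreasing in both arguments.

Let $U_1=\{a_1<\dots<a_n\}$ and $U_2=\{b_1<\dots<b_{n'}\}$, and define the quadrants
$$Q_{kl}=\{u\in U_1\times U_2:u_1\le a_k,\ u_2\le b_l\}.$$

**Lemma 3.1.** *Let $h:[0,1]^2\to\mathbb R_+$ be convex and nonincreasing in each argument. There are weights $\omega_{kl}\ge0$, computable in polynomial time from the values of $h$ on the grid, such that $F=\sum_{k,l}\omega_{kl}\mathbf 1_{Q_{kl}}$ satisfies*
$$h\le F\le\Lambda(U_1)\,h\quad\text{on }U_1\times U_2.$$
*Moreover,*
$$\sum_l\omega_{kl}\le\frac{d_k}{s_k}h(0,0)\quad(k<n),\qquad\sum_l\omega_{nl}\le h(0,0).\tag{3.2}$$

*Proof.* Define
$$D_k(j)=\max_{l\ge j}\,[h(a_k,b_l)-h(a_{k+1},b_l)]\quad(k<n),\qquad D_n(j)=h(a_n,b_j),$$
and let $D_k(n'+1)=0$. Each $D_k$ is nonnegative and nonincreasing, so $\omega_{kl}=D_k(l)-D_k(l+1)\ge0$. By telescoping,
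$$F(a_i,b_j)=\sum_{k\ge i}D_k(j)\ge h(a_i,b_j).$$

For $i\le k<n$ and $l\ge j$, convexity, nonnegativity, and monotonicity give
$$\frac{h(a_k,b_l)-h(a_{k+1},b_l)}{d_k}\le\frac{h(a_i,b_l)-h(a_{k+1},b_l)}{a_{k+1}-a_i}\le\frac{h(a_i,b_j)}{a_{k+1}-a_i}.$$
Hence $D_k(j)\le d_k\,h(a_i,b_j)/(a_{k+1}-a_i)$. Also $D_n(j)\le h(a_i,b_j)$. Summing over $k\ge i$ proves the upper bound on $F$. Taking $i=j=1$ proves (3.2), since $\sum_l\omega_{kl}=D_k(1)$ and $a_{k+1}\ge s_k$. ∎

Avoiding a quadrant is a 2-SAT clause about thresholds of the two actions. Such threshold encodings appear in work on integer programs with two variables per inequality [11]. Lemma 3.1 lets us use them for costs as well as for constraints.

**Theorem 3.2.** *Let the costs $f_y:U_1\times U_2\to\mathbb Q_+$ be convex, and let $\nu=|Y_1||U_1|+|Y_2||U_2|$. The problem of minimizing $\sum_yf_y(\gamma_1(y_1),\gamma_2(y_2))$ has a randomized polynomial-time algorithm with approximation ratio*
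$$O\big(\min\{\Lambda(U_1),\Lambda(U_2)\}\sqrt{\log\nu}\big).$$
*For equally spaced actions, the ratio is $O(\log\min\{|U_1|,|U_2|\}\sqrt{\log\nu})$.*

*Proof.* We may assume $\Lambda(U_1)\le\Lambda(U_2)$. Apply Lemma 3.1 to the four functions in (3.1) and add the results. This gives a nonnegative combination $F_y$ of indicators of quadrants, in all four orientations, with $f_y\le F_y\le4\Lambda(U_1)f_y$.

Introduce a Boolean variable for each statement $\gamma_i(y_i)\le a$ with $a\in U_i\setminus\{1\}$. Up to a nonnegative additive constant, $\sum_yF_y$ is the weight of the violated clauses of a 2-CNF formula. Add the implications between consecutive thresholds, which say that the variables describe a policy.

Weighted Min 2CNF Deletion on $\nu$ variables has an $O(\sqrt{\log\nu})$-approximation algorithm [1]. Give each added implication a weight exceeding this ratio times the total weight of the original clauses. The algorithm then violates no added implication, and it returns a policy with the stated guarantee. ∎

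Taking $f_y=r_y$ approximates the optimal regret within the same ratio.

## 4. Regret bound for concave rewards.

The ratio in Theorem 3.2 grows with the instance. To remove this dependence, we use the standard semidefinite relaxation. It has a unit vector $v_0$ and, for each $i$ and $y_i$, pairwise orthogonal vectors $(v_{i,y_i,a})_{a\in U_i}$ that sum to $v_0$. We require
$$\mu_y(a,b):=\langle v_{1,y_1,a},v_{2,y_2,b}\rangle\ge0$$
and minimize $\sum_y\mathbb E_{\mu_y}r_y$. Each $\mu_y$ is a probability distribution with marginals $\|v_{i,y_i,a}\|^2$. Every policy gives a feasible solution whose value is its regret. As is customary, we disregard the arbitrarily small numerical errors in solving the relaxation and in sampling.

Our algorithm perturbs each marginal by Gaussian noise and chooses a median of the resulting signed measure, with a slight bias toward the middle of the action range. The perturbation is that of [5], in the form used in [3]. The bias keeps the actions away from the boundary, where a convex cost can be steep.

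**Algorithm 4.1.** *The input is a concave team and a rational $\epsilon\in(0,1/2]$. Number the decision makers so that $\Lambda(U_1)\le\Lambda(U_2)$, and compute the functions $r_y$.*

1. *Let $K=\lceil1/\epsilon\rceil$. If $\Lambda(U_1)>5+\ln K$, partition $[0,1]$ into $K$ intervals of equal length, and keep only the smallest and largest element of $U_1$ in each. Let $\Lambda=\Lambda(U_1)$ for the resulting set, and let $\eta=\sqrt{\Lambda\epsilon}$.*
2. *Solve the relaxation on the retained actions, and draw one standard Gaussian vector $g$.*
3. *For each $i$ and $y_i$, write $U_i=\{a_1<\dots<a_n\}$ and $A_k=\{a_1,\dots,a_k\}$. Put*
$$S(A)=\Big\langle v_0+\eta g,\ \sum_{a\in A}v_{i,y_i,a}-\sum_{a\notin A}v_{i,y_i,a}\Big\rangle,\qquad\beta(s)=3\eta^2\ln\frac{1-s}{s}.$$
*Set $\gamma_i(y_i)=a_k$ for the least $k<n$ with $S(A_k)\ge\beta(s_k)$. If there is no such $k$, set $\gamma_i(y_i)=a_n$.*

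The analysis needs three lemmas. The first shows that step 1 is harmless.

**Lemma 4.2.** *After step 1, $\Lambda\le5+\ln K$, and the optimal reward is at least $(1-\epsilon)J^*$.*

*Proof.* We may assume that the pruning is carried out. Let $\delta=1/K$. An original action $u$ lies between retained actions $a\le u\le a'$ with $a'-a\le\delta$. The closed interval $(1-\delta)u+\delta[0,1]$ has length $\delta$ and contains $u$, so it contains $a$ or $a'$. Replace $u$ by this retained action.

For fixed $y$ and $u_2$, the concave extension of the reward is nonnegative on $[0,1]$, because it is nonnegative at the endpoints. The replacement therefore preserves at least a fraction $1-\delta$ of every reward.

Any five retained actions meet at least three intervals, so $a_{i+4}-a_i\ge1/K$. In the sum defining $\Lambda$, the first four terms are each at most 1. The remaining terms total at most $\int_{1/K}^1dt/t=\ln K$. The same argument applies to the mirror image. ∎

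Next we describe the noise seen by one pair of observations. Let $\mu$ be a probability distribution on a product $U\times U'$ of finite ordered sets. Let $W(a,b)$ be independent centered Gaussians with variances $\mu(a,b)$, and regard $M=\mu+\eta W$ as a signed measure. Define
$$S_1(A)=M(A\times U')-M(A^c\times U'),\qquad S_2(B)=M(U\times B)-M(U\times B^c).$$
For $\mu=\mu_y$, these have the same joint law as the scores in step 3 at $y_1$ and $y_2$. Indeed, both families are Gaussian with the same means and covariances.

For a nonempty initial segment $A$, let $S_i^*(A)$ be the maximum of $S_i(A')$ over nonempty initial segments $A'\subseteq A$.

**Lemma 4.3.** *For nonempty initial segments $A\subseteq U$ and $B\subseteq U'$, and all real $t_1,t_2$,*
$$\Pr\big[S_1^*(A)\ge t_1,\ S_2^*(B)\ge t_2\big]\le\frac{2\mu(A\times B)}{\eta}+8\eta\,e^{-(t_1+t_2)/(6\eta^2)}+4\eta^2.$$

*Proof.* Let $\chi(a,b)$ be $1$ for $a\in A$ and $-1$ otherwise. Put
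$$\xi=\sum_{a,b}\chi(a,b)W(a,b),\qquad W^\circ=W-\xi\chi\mu.$$
Then $\xi$ is standard Gaussian and independent of $W^\circ$, and $S_1(A)$ is a constant plus $\eta\xi$.

Write $Q=A\times B$ and $Q'=A^c\times B^c$. We have
$$S_1(A)+S_2(B)=2M(Q)-2M(Q'),\qquad S_1(A')=S_1(A)-2M\big((A\setminus A')\times U'\big),$$
and similarly for $S_2(B')$. For a signed measure $V$, define the convex functions
$$\begin{aligned}
G(V)&=-\mu(Q\cup Q')+2\eta\,[V(Q)-V(Q')],\\
Z_1(V)&=\max_{A'}\,(-\mu-2\eta V)\big((A\setminus A')\times U'\big),\\
Z_2(V)&=\max_{B'}\,(-\mu-2\eta V)\big(U\times(B\setminus B')\big).
\end{aligned}$$
The maxima are over nonempty initial segments of $A$ and $B$, respectively. Let $\Phi=G+Z_1+Z_2$.

By Chebyshev's inequality, $|\eta\xi|\le1/2$ except with probability $4\eta^2$. When this holds,
$$\tfrac12\mu+\eta W^\circ\le M\le\tfrac32\mu+\eta W^\circ.$$
The event in the lemma then implies
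$$t_1-Z_1(W^\circ)\le S_1(A)\le4\mu(Q)+G(W^\circ)+Z_2(W^\circ)-t_2.$$
Given $W^\circ$, the density of $S_1(A)$ is at most $1/(\eta\sqrt{2\pi})$. The probability in the lemma is therefore at most
$$4\eta^2+\frac{4\mu(Q)+\mathbb E\,(\Phi(W^\circ)-t_1-t_2)_+}{\eta\sqrt{2\pi}}.\tag{4.1}$$
Since $\mathbb E[W\mid W^\circ]=W^\circ$, Jensen's inequality allows us to replace $W^\circ$ by $W$ in this upper bound.

A Gaussian variable $\zeta$ with mean $-v$ and variance $4\eta^2v$ satisfies $\mathbb Ee^{\zeta/(2\eta^2)}=1$. The variable $G(W)$ has this form. Each $Z_i(W)$ is the maximum of a walk that starts at zero and has independent increments of this form. By the maximal inequality for nonnegative martingales, each of these three variables is at least $t$ with probability at most $e^{-t/(2\eta^2)}$, for every real $t$.

It follows that $\Pr[\Phi(W)\ge t]\le3e^{-t/(6\eta^2)}$. Integrating gives
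$$\mathbb E\,(\Phi(W)-t_1-t_2)_+\le18\eta^2e^{-(t_1+t_2)/(6\eta^2)}.$$
Substitution in (4.1) completes the proof. ∎

**Lemma 4.4.** *Fix $y$, and let $X=(\gamma_1(y_1),\gamma_2(y_2))$ be the actions chosen by Algorithm 4.1. If $h:[0,1]^2\to[0,1]$ is convex, and is nonincreasing in both arguments after reflecting coordinates as needed, then*
$$\mathbb E\,h(X)\le\frac{2\Lambda}{\eta}\,\mathbb E_{\mu_y}h+96\eta+13\Lambda\eta^2.$$

*Proof.* For either decision maker, the only property of the selection rule that we use is
$$X_i=a_k,\ k<n\quad\Longrightarrow\quad S_i(A_k)\ge\beta(s_k).\tag{4.2}$$
This property also holds after reflecting the action set. Indeed, if $X_i=a_k$ with $k>1$, then
$$S_i(A_{k-1}^c)=-S_i(A_{k-1})>-\beta(s_{k-1})=\beta(1-s_{k-1}).$$
We may therefore assume that $h$ is nonincreasing in both arguments.

For such an $h$, the bias helps in the lower half of the range and hurts in the upper half. We first remove the harmful part. Let $\tilde X_i$ be the least action $a_k\ge X_i$ such that either $k=n$ or $S_i(A_k)\ge\beta(s_k)_+$.

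Suppose that $\tilde X_i>X_i=a_j$. By (4.2), $\beta(s_j)<0$, so $\tilde X_i>s_j>1/2$. Since $\beta$ is decreasing, the event $X_i\le a_k<\tilde X_i$ implies
$$S_i^*(A_k)\ge\beta(s_k),\qquad S_i(A_k^c)\ge0.$$
Apply Lemma 4.3 to the diagonal coupling of the $i$th marginal of $\mu_y$ with itself, ordering the second copy in reverse. The set $A_k\times A_k^c$ has measure zero under this coupling, so
$$\Pr[X_i\le a_k<\tilde X_i]\le8\eta\sqrt{s_k/(1-s_k)}+4\eta^2.$$
Multiply by $d_k$ and sum over $k$. The midpoint rule underestimates the integral of a convex function, so
$$\mathbb E(\tilde X_i-X_i)\le8\eta\int_0^1\frac{ds}{\sqrt{1-s}}+4\eta^2=16\eta+4\eta^2.$$
When $\tilde X_i>X_i$, convexity bounds the average rate of decrease of $h$ over $[X_i,\tilde X_i]$ by its average rate over $[0,\tilde X_i]$. This is at most $1/\tilde X_i\le2$. Changing one coordinate at a time gives
$$\mathbb E\,h(X)\le\mathbb E\,h(\tilde X)+64\eta+16\eta^2.\tag{4.3}$$

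We now bound $\mathbb E\,h(\tilde X)$ using Lemma 3.1. The total mass of $M$ has mean 1 and variance $\eta^2$, so it is nonnegative except with probability $\eta^2$. When it is nonnegative, $\tilde X\in Q_{kl}$ implies
$$S_1^*(A_k)\ge\beta(s_k)_+,\qquad S_2^*(\{b_1,\dots,b_l\})\ge0,$$
where $\beta(s_n)_+$ is read as 0. Lemma 4.3 gives
$$\Pr[\tilde X\in Q_{kl}]\le\frac{2\mu_y(Q_{kl})}{\eta}+8\eta\theta_k+5\eta^2,$$
where $\theta_n=1$ and
$$\theta_k=\min\big\{1,\sqrt{s_k/(1-s_k)}\big\}\le\sqrt{2s_k}\qquad(k<n).$$
By (3.2) and the midpoint rule,
$$\sum_{k,l}\omega_{kl}\theta_k\le1+\sqrt2\int_0^1\frac{ds}{\sqrt s}<4.$$
Also $\sum_{k,l}\omega_{kl}=F(0,0)\le\Lambda$. Therefore
$$\mathbb E\,h(\tilde X)\le\mathbb E\,F(\tilde X)\le\frac{2\Lambda}{\eta}\,\mathbb E_{\mu_y}h+32\eta+5\Lambda\eta^2.$$
Combining this with (4.3) and $\Lambda\ge2$ proves the lemma. ∎

The regret bound now follows by summing over observations.

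**Theorem 4.5.** *There is an absolute constant $C$ with the following property. If a two-person concave team satisfies $J^*\ge(1-\epsilon)J_c$, where $0<\epsilon\le1/2$, then Algorithm 4.1 returns in polynomial time a policy with*
$$\mathbb E\,J(\gamma)\ge\Big(1-C\sqrt{\epsilon\,\min\{\Lambda(U_1),\Lambda(U_2),\ln(1/\epsilon)\}}\Big)J_c.$$
*In particular, if one decision maker has at most $N$ equally spaced actions, the expected regret is $O(\sqrt{\epsilon\log\min\{N,1/\epsilon\}})\,J_c$.*

*Proof.* By Lemma 4.2, the relaxation has value at most $2\epsilon J_c$. For each $y$ with $w_y>0$, decompose $r_y/w_y$ as in (3.1). Bound the maximum by the sum, and apply Lemma 4.4 four times. This gives
$$\mathbb E\,r_y(X)\le\frac{8\Lambda}{\eta}\,\mathbb E_{\mu_y}r_y+(384\eta+52\Lambda\eta^2)\,w_y.$$
Summing over $y$ and using $\eta^2=\Lambda\epsilon$, we obtain
$$J_c-\mathbb E\,J(\gamma)\le(400+52\Lambda\eta)\,\eta\,J_c.$$
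Since $\Lambda\le5+\ln\lceil1/\epsilon\rceil$, the quantity $\Lambda\eta=\Lambda^{3/2}\epsilon^{1/2}$ is bounded by an absolute constant. Moreover, step 1 never increases $\Lambda(U_1)$. This proves the first claim, and the second follows from (2.1). ∎

## 5. Tightness of the regret bound.

We now show that the logarithm in Theorem 4.5 cannot be avoided. We construct an instance whose relaxation is much cheaper than its optimum, and then apply a theorem of Raghavendra.

Call $f:\{0,\dots,m\}^2\to[0,1]\cap\mathbb Q$ *admissible* if

- $f$ is convex;
- $f$ changes by at most $1/m$ when one argument changes by 1;
- $f$ vanishes somewhere on the diagonal.

A *system* is a weighted average of admissible functions, each applied to a pair of variables ranging over $\{0,\dots,m\}$. Its minimum is denoted by $\mathrm{opt}$.

A *vector solution* assigns to each variable $x$ pairwise orthogonal vectors $v_{x,0},\dots,v_{x,m}$ that sum to a common unit vector $v_0$. Whenever $x$ and $x'$ occur in the same term, the numbers $\langle v_{x,a},v_{x',b}\rangle$ must be nonnegative. They then form a probability distribution, and the term is charged its expectation under that distribution. This is the basic semidefinite relaxation of [17]. We use the following case of the main theorem of that paper.

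**Theorem 5.1** (Raghavendra [17]). *Assume the Unique Games Conjecture. Suppose that some system has a vector solution of cost at most $\kappa_1$ and has $\mathrm{opt}\ge\kappa_2>\kappa_1$. For every sufficiently small $\delta>0$, it is NP-hard to distinguish $\mathrm{opt}\le\kappa_1+\delta$ from $\mathrm{opt}\ge\kappa_2-\delta$ for systems built from the same finite set of functions.*

Call a vector $p$ a *bit* if $\langle p,v_0\rangle=\|p\|^2$. The orthogonal pair $p,\ v_0-p$ then describes a variable with two values. For bits $p$ and $p'$, write $p\to p'$ if $\langle p,v_0-p'\rangle=0$. In that case, the other three inner products between the two pairs are $\|p\|^2$, $\|p'-p\|^2$, and $\|v_0-p'\|^2$. Thus the two bits have a joint distribution under which the first implies the second.

Given a finite probability space $(\Omega,P)$, we take $v_0=1$ in $L^2(\Omega)$. Every event is then a bit. The next lemma says that a chain of implications can lead from an event to a slightly more likely event, even one that does not contain it. It is a form of the rotation argument behind the familiar odd-cycle gap for Max Cut.

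**Lemma 5.2.** *Let $1/4\le P(E)<P(E')\le3/4$, and let $T$ be an even integer with*
$$T\ge\frac{8P(E\triangle E')}{P(E')-P(E)}.$$
*In a Euclidean space containing $L^2(\Omega)$, there are bits $\mathbf 1_E=p_0\to p_1\to\dots\to p_T=\mathbf 1_{E'}$.*

*Proof.* For real $\alpha$ and a unit vector $e\perp v_0$, the vector
$$p(\alpha,e)=\tfrac12\big[(1+\tanh\alpha)\,v_0+(\operatorname{sech}\alpha)\,e\big]$$
is a bit. Direct calculation gives
$$4\langle p(\alpha,e),v_0-p(\alpha',e')\rangle=\operatorname{sech}\alpha\,\operatorname{sech}\alpha'\,\big[\exp(\alpha-\alpha')-\langle e,e'\rangle\big].\tag{5.1}$$

Write $\mathbf 1_E=p(\alpha,e)$ and $\mathbf 1_{E'}=p(\alpha',e')$. Then $\tanh\alpha=2P(E)-1$, and similarly for $\alpha'$. Hence $\alpha'-\alpha\ge2(P(E')-P(E))$, and both hyperbolic secants are at least $\sqrt3/2$. It follows that
$$4P(E\triangle E')\ge\|(\operatorname{sech}\alpha)e-(\operatorname{sech}\alpha')e'\|^2\ge\tfrac34\|e-e'\|^2.$$
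The angle $\varphi$ between $e$ and $e'$ is at most $\frac\pi2\|e-e'\|$, so
$$\varphi^2\le16P(E\triangle E')\le T(\alpha'-\alpha).$$
Since $T\ge8$, we have $\varphi/T<1$, and therefore
$$\rho:=\exp\big(-(\alpha'-\alpha)/T\big)\le\exp(-\varphi^2/T^2)\le\cos(\varphi/T).$$

Place $e_0=e,e_2,e_4,\dots,e_T=e'$ at equal spacing on a shortest arc of the unit sphere of $v_0^\perp$. Let $e_*$ be a unit vector in a new orthogonal direction, and let $\lambda=\rho/\cos(\varphi/T)\le1$. For odd $t$, set
$$e_t=\lambda\,\frac{e_{t-1}+e_{t+1}}{\|e_{t-1}+e_{t+1}\|}+\sqrt{1-\lambda^2}\,e_*.$$
Consecutive vectors $e_t$ now have inner product $\rho$. By (5.1), the bits $p_t=p(\alpha+t(\alpha'-\alpha)/T,\,e_t)$ form the required chain. ∎

In our instance, a chain of length $T$ raises a probability by about $1/T$. The probability is then lowered again in $L$ equal steps. A single convex cost, shaped like a hyperbola, enforces all $L$ steps at different scales. In the vector solution the steps fail on the same event, so the relaxation pays for only one of them.

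**Lemma 5.3.** *Let $L\ge1$ be an integer, let $m=2^{L+1}$, and let $T\ge15m^3$ be an even integer. There is a system on $\{0,\dots,m\}$ with $\mathrm{opt}\ge1/(3T)$ that has a vector solution of cost at most $48/(LT^2)$.*

*Proof.* We first construct an unnormalized sum of convex terms. It has one shared variable $s$ and two blocks, one with $\sigma=s$ and the other with $\sigma=1-s$. Each block has its own variables $x$, $z$, $q_0,\dots,q_T$, and $b_{k,0},\dots,b_{k,24}$ for $1\le k\le L$. Its terms are the following.

(a) The terms
$$(1-\sigma-q_0/m)_+,\qquad(q_{t-1}-q_t)_+/m\quad(1\le t\le T),\qquad(q_T/m+1-z)_+.$$

(b) The term $(z-2^L-m\sigma)_+$.

(c) For each $1\le k\le L$, the terms
$$(z-2^{L-k}-mb_{k,0})_+,\qquad(b_{k,t-1}-b_{k,t})_+\quad(1\le t\le24),\qquad\big(x-2^{k-1}-m(1-b_{k,24})\big)_+.$$

(d) The term
$$H(x,z)=\max_{1\le k\le L}\Big(3-\frac{x}{2^{k-1}}-\frac{z}{2^{L-k+1}}\Big)_+.$$

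*Every assignment costs at least 1.* Since $s$ is an integer, one block has $\sigma\le0$. Suppose that this block costs less than 1. The terms in (a) sum to at least $2-z$, so $z\ge2$. The terms in (b) and (c) are integers and must vanish. By (b), $z\le2^L$. Hence
$$2^{L-k}<z\le2^{L-k+1}$$
for some $1\le k\le L$. The terms in (c) successively force $b_{k,0}\ge1,\dots,b_{k,24}\ge1$, and then $x\le2^{k-1}$. Thus $H(x,z)\ge1$, a contradiction.

*There is a vector solution of cost at most $96/(LT)$.* Let $\Delta=8/(LT)$, so that $(L+2)\Delta\le1/4$. Let $s$ be the indicator of an event of probability $1/2$. In each block, put $E=\{\sigma=1\}$. Inside $E^c$, choose disjoint events $D_1,\dots,D_L,D$ with $P(D_k)=\Delta$ and $P(D)=2\Delta$. Let $E_k=E\cup D_1\cup\dots\cup D_k$, and define the random variables
$$z=\begin{cases}m&\text{on }E,\\2^{L+1-k}&\text{on }D_k,\\1&\text{elsewhere,}\end{cases}\qquad\qquad x=\begin{cases}1&\text{on }D,\\m/z&\text{elsewhere.}\end{cases}$$
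Represent $s,x,z$ by the indicators of their level sets. We have
$$\{z>2^{L-k}\}=E_k\quad(0\le k\le L),\qquad\{x\le2^{k-1}\}=E_{k-1}\cup D\quad(1\le k\le L).\tag{5.2}$$

Since $P(E_L)-P(E^c)=8/T$, Lemma 5.2 gives a chain of length $T$ from $E^c$ to $E_L$. Use its bits for the variables $q_t$, with true represented by $m$ and false by $0$.

For each $k$, the events $E_k$ and $E_{k-1}\cup D$ differ on a set of probability $3\Delta$, and the second is more likely by $\Delta$. The lemma therefore gives a chain of length 24 from the first to the second. Use its bits for the variables $b_{k,t}$, with true represented by $1$ and false by $0$. All unused values receive the zero vector.

Each term between consecutive members of a chain has a valid joint distribution and cost zero. The ends of the chains are actual random variables:
$$q_0=m\mathbf 1_{E^c},\qquad q_T=m\mathbf 1_{E_L},\qquad b_{k,0}=\mathbf 1_{E_k},\qquad b_{k,24}=\mathbf 1_{E_{k-1}\cup D}.$$
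So every other term also has a valid joint distribution. By (5.2), the remaining terms in (a), (b), and (c) vanish at every point of the probability space.

Off $D$, the numbers $x/2^{k-1}$ and $z/2^{L-k+1}$ are integer powers of 2 with product 2. Their sum is at least 3, so $H=0$ there. On $D$, we have $H\le3$. The two blocks together therefore cost at most $12\Delta=96/(LT)$.

*Normalization.* Every term vanishes at $(0,0)$ or at $(m,m)$. The $2T$ terms $(q_{t-1}-q_t)_+/m$ are admissible. There are $52L+8\le15m$ other terms. Each is at most $m^2$ and changes by at most $m$ when one argument changes by 1, so it is the sum of $m^2$ copies of an admissible function.

The whole sum thus consists of between $2T$ and $2T+15m^3\le3T$ admissible terms. Their average is the required system. ∎

It remains to turn systems into two-person teams.

**Theorem 5.4.** *Assume the Unique Games Conjecture. There is an absolute constant $c_0>0$ such that the following holds for every fixed $N\ge5$ and $0<\epsilon\le2^{-16}$. For instances of TDP-M with $|U_1|=|U_2|\le N$, it is NP-hard to distinguish*
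$$J^*\ge(1-\epsilon)J_c\qquad\text{from}\qquad J^*\le\Big(1-c_0\sqrt{\epsilon\log\min\{N,1/\epsilon\}}\Big)J_c.$$

*Proof.* Take the largest integer $L$ with $m=2^{L+1}\le\min\{N-1,\epsilon^{-1/8}\}$. Then $L\ge1$, and maximality gives
$$3L\ge L+2>\tfrac18\log_2\min\{N,1/\epsilon\}.\tag{5.3}$$
Let $T$ be the least even integer with $T\ge5/\sqrt{L\epsilon}$. Since $1/\sqrt{L\epsilon}\ge m^4/\sqrt L\ge3m^3$, we have
$$15m^3\le T\le6/\sqrt{L\epsilon}.$$
By Lemma 5.3 and Theorem 5.1, it is NP-hard to distinguish systems with
$$\mathrm{opt}\le\frac{50}{LT^2}\le2\epsilon\qquad\text{from those with}\qquad\mathrm{opt}\ge\frac1{4T}\ge\frac{\sqrt{L\epsilon}}{24}.$$

Given a system, let $Y_1$ be its set of variables and $Y_2$ its set of terms. Both action sets are $\{0,\dots,m\}$, which is a translate of $\{1,\dots,m+1\}$. Start with all rewards zero. For each term $\tau=f(x,x')$ of weight $\lambda_\tau$, add
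$$\lambda_\tau\big(1-f(u_1,u_2)\big)\ \text{ at }(x,\tau),\qquad\lambda_\tau\big(1-|u_1-u_2|/m\big)\ \text{ at }(x',\tau).$$
These rewards are nonnegative and concave. Since $f$ has a zero on the diagonal, a centralized decision maker can collect both rewards in full, even if $x=x'$. Hence $J_c=2$.

The bound on the increments of $f$ gives
$$\min_u\big\{f(a,u)+|a'-u|/m\big\}=f(a,a').$$
Thus, for any $\gamma_1$, the best choice of $\gamma_2$ earns 2 minus the cost of the assignment $\gamma_1$. It follows that $J^*=2-\mathrm{opt}$. The two cases become $J^*\ge(1-\epsilon)J_c$ and $J^*\le(1-\sqrt{L\epsilon}/48)J_c$, and (5.3) completes the proof. ∎

## 6. Conclusions.

When a two-person concave team with scalar actions can nearly match the centralized reward, a policy that nearly matches it can be found efficiently, however many actions and observations there are. Consider TDP-M with at most $N\ge5$ actions and optimal relative regret at most $\epsilon\le2^{-16}$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best expected relative regret that can be guaranteed in polynomial time is
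$$\Theta\Big(\sqrt{\epsilon\log\min\{N,1/\epsilon\}}\Big).$$
In the upper bound, the logarithm comes from approximating a convex function by quadrants. In the lower bound, it counts the scales at which one convex function can impose a constraint. We have not determined the leading constant, nor whether the multiplicative ratio in Theorem 3.2 is optimal.
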